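# Error Bound and Growth Exponents of Co-semidefinite Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadratic complementarity problems whose tensor and matrix form a co-semidefinite pair, that is, whose mapping is monotone on the nonnegative orthant. We ask which numbers occur as the best exponent of the natural residual error bound at a solution. For pairs that are solvable for every constant vector, we also ask which numbers occur as the rate of growth of the solutions with that vector. Both questions are answered in every dimension by one map: $\varphi(\beta)=1-2\beta$ for $\beta<1/2$, and $\varphi(\beta)=1-\beta$ otherwise. A number $\theta\in(0,1]$ is an error bound exponent in $n$ variables if and only if the $\varphi$-orbit of $\theta/(1+\theta)$ has at most $n$ points and starts at its smallest point. Solutions need not be isolated. Growth exponents obey the same rule with "largest" in place of "smallest". Hence there are gaps that no dimension fills. The largest error bound exponents are $1,\frac12,\frac13,\frac14,\frac3{13},\frac3{14},\frac{45}{211},\dots$, and they decrease to a transcendental number determined by the Thue–Morse sequence. The smallest growth exponents are $\frac12,1,\frac32,\frac53,\frac{11}6,\dots$.

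**Keywords** Quadratic complementarity problem · Co-semidefinite pair · Error bound · Łojasiewicz exponent · Tent map

**Mathematics Subject Classification** 90C33 · 14P10 · 37E05 · 47H05

## 1 Introduction

The solution sets of linear complementarity problems (LCPs) are governed by the exponent one. The natural residual bounds the distance to the solution set locally [1], and the solutions of a monotone LCP that is solvable for every constant vector grow linearly with that vector. For nonlinear problems, fractional exponents appear [2].

Wang, Hu and Huang [3] studied existence, compactness and uniqueness for *quadratic complementarity problems* (QCPs), and introduced *co-semidefinite pairs* of a tensor and a matrix. These pairs describe the monotone QCPs, which include the Karush–Kuhn–Tucker systems of convex quadratically constrained quadratic programs in nonnegative variables. They have a rigid feature: one positive semidefinite matrix is attached to each variable, and these matrices determine the whole tensor. This suggests that the exponents of such problems cannot be arbitrary. Our question is: *exactly which exponents can a co-semidefinite QCP have?*

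Earlier work gives one-sided estimates. Hu, Wang and Huang [4] proved local error bounds with explicit exponents for QCPs, and Pham and Nguyen [5] extended them to polynomial complementarity problems. Wang and Pang [6] obtained exponents $2^{-d}$ for convex quadratic inequality systems, and Yi, Li and Pong [7] recently improved the known exponents for convex polynomial systems. Song and Qi [8] bounded the solutions of tensor complementarity problems with strictly semi-positive tensors. Questions closer to ours have been asked in singularity theory, where some rational numbers are known not to be Łojasiewicz exponents of gradients of plane curve singularities; see the survey [9]. We know of no such description for a nonlinear class of complementarity problems.

We will give a complete answer in each dimension, and it is a dynamical one. The sets of numbers that arise are, up to a change of variable, those met in the kneading theory of unimodal maps and in dyadic approximation. Their structure is due to Allouche and Cosnard [10], Nilsson [11], and Bonanno et al. [12]. Our contribution is to show that they govern QCPs.

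Notation and three basic lemmas are given in Sect. 2. In Sect. 3.1, every finite orbit is realized by a QCP. In Sects. 3.2 and 3.3, we show that no other exponent occurs, and the classification is stated in Sect. 3.4. The gaps and the small dimensions are described in Sect. 4, with examples showing that both monotonicity and degree two are needed for the classification of error bound exponents.

## 2 Preliminaries

Let $\mathcal A=[a_{ijk}]$ be a real $n\times n\times n$ tensor, which we take to be symmetric in its last two indices. Put $(\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k$ and $F(x)=\mathcal Ax^2+Bx+c$. The QCP is to find $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0 .$$
Its solution set is $Z=\mathrm{SOL}(\mathcal A,B,c)$, and $r(x)=\|\min\{x,F(x)\}\|$ is the natural residual.

Let $D_i=[a_{jik}]_{j,k=1}^n$. Following [3], the pair $(\mathcal A,B)$ is *co-semidefinite* if $B,D_1,\dots,D_n$ are positive semidefinite (not necessarily symmetric). Since $\nabla F(x)=2\sum_i x_iD_i+B$, this says that $F$ is monotone on $\mathbb R^n_+$. Except in Example 4.1, all pairs are co-semidefinite. In particular, $Z$ is convex [2].

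**Definition 2.1** (*Exponents*)

(a) The *error bound exponent* $\theta(x^*)$ at $x^*\in Z$ is the supremum of the $\theta\in(0,1]$ such that, for some $C$,
$$\operatorname{dist}(x,Z)\le C\,r(x)^\theta\quad\text{for all $x$ near }x^*. \tag{1}$$

(b) Call $(\mathcal A,B)$ a *Q-pair* if $\mathrm{SOL}(\mathcal A,B,c)\ne\emptyset$ for all $c$. Its *growth exponent* is the infimum of the $\kappa\geq 0$ such that, for some $C$,
$$\|x\|\le C(1+\|c\|)^\kappa\quad\text{for all $c$ and all }x\in \mathrm{SOL}(\mathcal A,B,c). \tag{2}$$

For $x\ge0$, let $T(x)=\{F(x)-w: w\ge0,\ w^\top x=0\}$. Thus $f\in T(x)$ means $x\in\mathrm{SOL}(\mathcal A,B,c-f)$. We use the following standard facts [13, Chap. 12].

- The operator $T$ is maximal monotone, so its graph is closed.
- For $\mu>0$ and $v\in\mathbb R^n$, there is a unique $y$ with $\mu(v-y)\in T(y)$. The *resolvent* $v\mapsto y$ is nonexpansive.
- If $T$ is onto, then $T^{-1}$ maps bounded sets to bounded sets.

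If $f\in T(x)$, then $r(x)\le\|f\|$. Conversely, for $x$ in a bounded set, put $x'=x-\min\{x,F(x)\}$, $w'=F(x)-\min\{x,F(x)\}$ and $f'=F(x')-w'$. Then
$$f'\in T(x'),\qquad \|x'-x\|=r(x),\qquad \|f'\|\le Cr(x). \tag{3}$$

An *arc* is the germ of a semialgebraic function of $t$, either as $t\to0^+$ or as $t\to+\infty$. We use semialgebraic choice and Puiseux expansions of arcs [14]. The coefficient of $t^\beta$ in an arc $u$ is denoted by $u^{[\beta]}$. A nonzero arc satisfies $\|u\|\asymp t^\beta$ for a unique rational $\beta$, its *exponent*.

Put $S_j=(D_j+D_j^\top)/2$ for $j\geq1$ and $S_0=(B+B^\top)/4$. Every point $x$ is given the extra coordinate $x_0=1$. The unit vectors are $e_1,\dots,e_n$.

**Lemma 2.1** *Fix $x^\circ$, and let $R$ be the skew-symmetric part of $\nabla F(x^\circ)$. With $z=x-x^\circ$,*
$$F(x)=F(x^\circ)+Rz+2\sum_{j=0}^n x_jS_jz-\sum_{j=1}^n(z^\top S_jz)\,e_j. \tag{4}$$
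*Moreover, for all $x$ and $y$,*
$$\langle F(x)-F(y),x-y\rangle=\sum_{j=0}^n(x_j+y_j)\,(x-y)^\top S_j(x-y). \tag{5}$$

*Proof* As in the formula for the Christoffel symbols, $(S_i)_{jk}=(a_{jik}+a_{kij})/2$ gives
$$\mathcal Az^2=2\sum_{j\ge1}z_jS_jz-\sum_{j\ge1}(z^\top S_jz)e_j .$$
The symmetric part of $\nabla F(x)$ is $2\sum_{j\ge0}x_jS_j$. Now (4) is Taylor's formula, and (5) follows from $F(x)-F(y)=\nabla F(\frac{x+y}2)(x-y)$. □

**Lemma 2.2** *Let $x^\circ$ be in the relative interior of $Z$, and let $x^\circ+V$ be the affine hull of $Z$. Put*
$$I=\{i:x_i^\circ>0\},\qquad K=\{k:F_k(x^\circ)>0\},\qquad E=\{1,\dots,n\}\setminus K .$$
*Then the vectors of $V$ are supported in $I$, and $S_jV=\{0\}$ for $j\in E\cup\{0\}$. On $x^\circ+V$, the functions $F_j$ with $j\in E$ vanish, and those with $j\in K$ are concave. Consequently,*
$$Z=\{x\in x^\circ+V:\ x_I\ge0,\ F_K(x)\ge0\}.$$

*Proof* For $j\notin I$, the function $x_j$ is nonnegative on $Z$ and vanishes at $x^\circ$, so it vanishes on $Z$. For $x\in Z$ and $y=x^\circ$, the left side of (5) is nonpositive. Hence $S_jV=\{0\}$ for $j\in I\cup\{0\}$. By (4),
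$$F_j(x^\circ+d)=F_j(x^\circ)+(Rd)_j-d^\top S_jd\qquad(d\in V),$$
which is concave in $d$. For $j\in E$, this function has the local minimum $0$ at $d=0$. So $(Rd)_j=0$ and $S_jd=0$. □

**Lemma 2.3**

(a) *The number $\theta=\theta(x^*)$ is positive and rational, and (1) holds with it. If $\theta<1$ and $\omega=\theta/(1+\theta)$, there is an arc $\bar y(t)$, $t\to0^+$, with*
$$\operatorname{dist}(\bar y,Z)=t^\omega,\qquad r(\bar y)\asymp t^{1-\omega},$$
*such that (1) also holds near the limit of $\bar y$.*

(b) *The growth exponent $\kappa$ of a Q-pair is positive and rational, and (2) holds with it. If $c=0$ and $\omega=\kappa/(1+\kappa)$, there are arcs $f\in T(x)$, $t\to\infty$, with $\|x\|\asymp t^\omega$ and $f=O(t^{1-\omega})$.*

*Proof* (a) We may assume that $x^*$ is not an interior point of $Z$. For $\rho>0$ and small $\delta>0$, let
$$\psi(\rho,\delta)=\min\{r(x):\|x-x^*\|\le\rho,\ \operatorname{dist}(x,Z)=\delta\}.$$
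This function is positive and semialgebraic, and $r$ is locally Lipschitz. Hence $\psi(\rho,\delta)\asymp\delta^{\alpha(\rho)}$ with a rational $\alpha(\rho)\ge1$. The best exponent on the ball of radius $\rho$ is $1/\alpha(\rho)$, and $\alpha$ is nondecreasing.

There is a nonzero polynomial $Q$ with $Q(\rho,\delta,\psi)=0$. For all but finitely many $\rho$, the polynomial $Q(\rho,\cdot,\cdot)$ is nonzero, and two of its monomials must have the same order as $\delta\to0$. So $\alpha$ takes finitely many values, and it equals $1/\theta$ on some interval $(0,\rho_0]$. Take for $\bar y(t)$ a semialgebraic choice of minimizer for $\psi(\rho_0/2,t^\omega)$.

(b) The function $M(s)=\max\{\|x\|: f\in T(x),\ \|f\|\le s\}$ is finite and semialgebraic. It tends to infinity, because $se_1\in T(x)$ forces $F_1(x)\ge s$. Thus $M(s)\asymp s^\kappa$ with a rational $\kappa>0$. Choose a maximizer for $s=t^{1-\omega}$. □

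## 3 Exponents and Orbits

Define $\varphi:(0,1)\to(0,1)$ by
$$\varphi(\beta)=\begin{cases}1-2\beta,&\beta<1/2,\\ 1-\beta,&\beta\ge1/2,\end{cases}$$
and let $\operatorname{Orb}(\omega)=\{\omega,\varphi(\omega),\varphi^2(\omega),\dots\}$. The first branch will correspond to a convex quadratic constraint and its multiplier, and the second to a skew-symmetric coupling.

### 3.1 Realization via Weighted Homogeneous Mappings

Chains of squares are a familiar source of small exponents (cf. [6]). We arrange such a chain along an orbit.

**Proposition 3.1** *Suppose that $\operatorname{Orb}(\omega)$ has at most $n$ elements. Then there is a co-semidefinite Q-pair in $n$ variables with $\mathrm{SOL}(\mathcal A,B,0)=\{0\}$ and the following properties.*

(a) *If $\omega=\min \operatorname{Orb}(\omega)$, then the error bound exponent at $0$, for $c=0$, is $\omega/(1-\omega)$.*

(b) *If $\omega=\max \operatorname{Orb}(\omega)$, then the growth exponent is $\omega/(1-\omega)$.*

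*Proof* List the orbit, with repetitions if necessary, as $\omega_1=\omega,\omega_2,\dots,\omega_n$. Choose indices $\pi(i)$ with $\omega_{\pi(i)}=\varphi(\omega_i)$, and put $F=\sum_iF^{(i)}$, where
$$F^{(i)}(x)=\begin{cases}2x_ix_{\pi(i)}e_i-x_i^2e_{\pi(i)},&\omega_i<1/2,\\ x_ie_i,&\omega_i=1/2,\\ x_{\pi(i)}e_i-x_ie_{\pi(i)},&\omega_i>1/2.\end{cases} \tag{6}$$
The Jacobians have symmetric parts $2x_{\pi(i)}e_ie_i^\top$, $e_ie_i^\top$ and $0$, respectively. So the pair is co-semidefinite.

Let $x$ be a solution. From $x^\top F(x)=0$ we get $x_i^2x_{\pi(i)}=0$ if $\omega_i<1/2$, and $x_i=0$ if $\omega_i=1/2$. Suppose that $x_i>0$ for some $i$ with $\omega_i<1/2$, and take such an $i$ with $\omega_i$ largest. For $j=\pi(i)$ we have $x_j=0$, and $F_j$ contains the term $-x_i^2$. Since $F_j(x)\ge0$, we must have $\omega_j>1/2$ and $x_{\pi(j)}>0$. But $\omega_{\pi(j)}=2\omega_i<1/2$, a contradiction. So $x_i=0$ whenever $\omega_i\le1/2$. If $\omega_i>1/2$, then $0\le F_{\pi(i)}(x)\le-x_i$. Hence $x=0$.

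The graph of $T$ is invariant under the scalings $x_i\mapsto t^{\omega_i}x_i$, $f_i\mapsto t^{1-\omega_i}f_i$. It is closed and $T^{-1}(0)=\{0\}$, so compactness gives
$$\max_i x_i^{1/\omega_i}\le C\max_i|f_i|^{1/(1-\omega_i)}\qquad\text{whenever } f\in T(x). \tag{7}$$
Given $f$ and $\mu>0$, solve $f-\mu x\in T(x)$. Monotonicity gives $\mu\|x\|\le\|f\|$, so $x$ is bounded independently of $\mu$ by (7). Letting $\mu\to0$ shows that $T$ is onto.

In case (a), (7) gives $\|x\|\le C\|f\|^{\omega/(1-\omega)}$ for $\|f\|\le1$, and (3) turns this into (1). In case (b), (7) gives (2) with $\kappa=\omega/(1-\omega)$.

For sharpness, take $\bar x$ with $e_1\in T(\bar x)$. If $\bar x_1=0$, then $\bar x$ solves the problem with $c=0$. So $\bar x=0$, which contradicts $F_1(\bar x)\ge1$. Thus $\bar x_1>0$. Scaling gives points $x$ with $x_1=t^\omega\bar x_1$ and $t^{1-\omega}e_1\in T(x)$. Let $t\to0$ in case (a), and $t\to\infty$ in case (b). □

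### 3.2 Extremal Arcs

For the converse, we treat two cases together.

- *Local case.* Here $\theta=\theta(x^*)<1$, $\omega=\theta/(1+\theta)<1/2$ and $t\to0^+$. We take $x^\circ,V,I,K,E$ from Lemma 2.2. The arc $b$ is the projection onto $Z$ of the arc $\bar y$ of Lemma 2.3.
- *Growth case.* Here $(\mathcal A,B)$ is a Q-pair, $\omega=\kappa/(1+\kappa)$ and $t\to\infty$. We put $c=0$, $x^\circ=b=0$, $V=\{0\}$, $I=K=\emptyset$ and $E=\{1,\dots,n\}$.

Regard $\mathbb R^E$ as a coordinate subspace, and put $E_0=E\cup\{0\}$. Let $G$ be the restriction of $F_E$ to $\mathbb R^E$, and let $T_E$ be its maximal monotone operator. For $j\in E_0$, factor the $E\times E$ block of $S_j$ as $P_j^\top P_j$, and put $p_j(x)=P_j(x-x^\circ)$. Since $G$ vanishes on $x^\circ+V$, Lemmas 2.1 and 2.2 give
$$G(x)=R(x-x^\circ)+2\sum_{j\in E_0}x_jP_j^\top p_j(x)-\sum_{j\in E}\|p_j(x)\|^2e_j, \tag{8}$$
where $R$ is skew-symmetric, and $R$ and all $P_j$ annihilate $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

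**Definition 3.1** (*Admissible arcs*) A pair of arcs $(y,g)$ in $\mathbb R^E$ is *admissible* if
$$g\in T_E(y),\qquad y-b=O(t^\omega),\qquad g=O(t^{1-\omega}).$$
We then also call $y$ admissible.

**Proposition 3.2**

(a) *There is a constant $C$ such that every admissible pair $(y,g)$ with $F_K(y)\ge0$ satisfies*
$$\|\Pi y^{[\omega]}\|\le C\|g^{[1-\omega]}\|^{\omega/(1-\omega)}. \tag{9}$$

(b) *There is an admissible pair $(x,f)$ with $\Pi x^{[\omega]}\ne0$ and $t^\omega=O(x_i)$ for all $i\in I$.*

*Proof* We have $\|\Pi(y-x^\circ)\|=(\|\Pi y^{[\omega]}\|+o(1))t^\omega$. In the growth case, both assertions now follow from Lemma 2.3(b). In the local case, $F_K(y)\ge0$ gives $r(y)\le\|g\|$, so (a) follows from (1) near the limit of $\bar y$.

It remains to prove (b) in the local case. Apply (3) to $\bar y$ to get $f'=F(y')-w'\in T(y')$, with $y'-\bar y$ and $f'$ both $O(t^{1-\omega})$. Monotonicity gives
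$$F(x^\circ)^\top y'\le\langle f',y'-x^\circ\rangle ,$$
so $y'_K=O(t^{1-\omega})$. Let $y''=y'_E$ and $f''=G(y'')-w'_E$. This pair is admissible, $\operatorname{dist}(y'',Z)\asymp t^\omega$, and $F_K(y'')\ge-O(t^{1-\omega})$.

Put $h=\|\Pi(y''-x^\circ)\|$. The projection of $y''$ onto $x^\circ+V$ violates $x_I\ge0$ and $F_K(x)\ge0$ by at most $O(h+t^{1-\omega})$. By the concavity in Lemma 2.2, moving this projection a fraction $O(h+t^{1-\omega})$ of the way to $x^\circ$ gives a point of $Z$. Since $t^{1-\omega}=o(t^\omega)$, we conclude that $h\asymp t^\omega$.

Let $b'=b+t^\omega(x^\circ-b)\in Z$ and $v=(y''+b')/2$. Then $\|\Pi(v-x^\circ)\|=h/2$, and $v_i\ge t^\omega x^\circ_i/2$ for $i\in I$. For a constant $L>0$, put $\mu=Lt^{1-2\omega}$ and solve $f=\mu(v-x)\in T_E(x)$. Adding the monotonicity inequalities of $(x,f)$ with $(y'',f'')$ and with $(b',0)$ gives
$$2\mu\|x-v\|^2\le\|f''\|\,(\|x-v\|+\|v-y''\|).$$
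So $X=\|x-v\|/t^\omega$ satisfies $2LX^2\le C(X+1)$, with $C$ independent of $L$. For large $L$, the quantity $X$ is as small as we wish, and $(x,f)$ has the required properties. □

From now on, $(x,f)$ is the pair in Proposition 3.2(b), $w=G(x)-f$ and $p_j=p_j(x)$.

**Lemma 3.1** *If $y$ and $y'$ are admissible, then*
$$y_j\|p_j(y')\|^2=O(t)\qquad\text{for all } j\in E_0. \tag{10}$$

*Proof* Let $g$ and $g'$ be the second members of the pairs. By (5) and complementarity,
$$\sum_{j\in E_0}(y_j+y_j')\|p_j(y)-p_j(y')\|^2\le\langle g-g',y-y'\rangle=O(t).$$
The pair $(b,0)$ is admissible and $p_j(b)=0$, so also $y_j\|p_j(y)\|^2=O(t)$. The triangle inequality gives (10). □

Call $j\in E_0$ *tight* if $y_j\|p_j\|^2\asymp t$ for some admissible $y$. The exponent $\beta$ of $p_j$ then lies in $(0,1/2]$:

- In the local case, $p_j=O(t^\omega)$ and $y$ is bounded, so $\omega\le\beta\le1/2$.
- In the growth case, $y_j=O(t^\omega)$ gives $\beta>0$. The constant arc $(1,\dots,1)$ is admissible, so (10) gives $\beta\le1/2$.

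Let $\Omega$ be the finite set of those exponents $\beta$ of tight indices that are smaller than $1/2$. With the tent map $\tau(\beta)=\min\{2\beta,1-2\beta\}$, define
$$\beta_0=\min\{\omega,1-\omega\},\qquad \beta_{k+1}=\tau(\beta_k)\quad\text{as long as }\beta_k\in\Omega .$$
We say that this sequence *escapes* if it ends at some $\beta_m\notin\Omega\cup\{1/2\}$. In that event $0<\beta_m<1/2$.

### 3.3 A Rescaling Argument

We will show that escape is impossible. The next lemma is needed only in the local case with $I\neq\emptyset$.

**Lemma 3.2** *If the sequence escapes, then $\|p_i\|^2=o(t^{1-\omega})$ for all $i\in I$.*

*Proof* We may assume that we are in the local case. Let $l_j$ and $s_j$ be the exponents of $x_j$ and $p_j$, with the value $\infty$ for a zero arc. By (10), $l_j+2s_j\ge1$. Let $\varepsilon_j\ge0$ be the coefficient of $t$ in $x_j\|p_j\|^2$. It is positive exactly when $l_j+2s_j=1$. Put $\varepsilon(\beta)=\sum_{s_j=\beta}\varepsilon_j$, which vanishes outside $\Omega\cup\{1/2\}$.

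Fix $\beta\in(0,1)$ and let $u=x^{[\beta]}$. For each $j\in E$, one of the arcs $w_j$, $x_j$ is zero, so $\langle w,u\rangle=0$. Pair (8) with $u$ and take the coefficient of $t^{1-\beta}$.

- If $P_ju\ne0$, then $s_j\le\beta$, so $l_j+s_j\ge1-\beta$. Hence $2x_j\langle p_j,P_ju\rangle$ contributes $2\varepsilon_j$ if $s_j=\beta$, and nothing otherwise.
- If $u_j\ne0$, then $l_j\le\beta$, so $2s_j\ge1-\beta$. Hence $-u_j\|p_j\|^2$ contributes $-\varepsilon_j$ if $l_j=\beta$, and nothing otherwise.

Therefore
$$\langle f^{[1-\beta]},x^{[\beta]}\rangle=\langle x^{[\beta]},Rx^{[1-\beta]}\rangle+2\varepsilon(\beta)-\varepsilon\big(\tfrac{1-\beta}2\big).$$
For $\omega<\beta<1/2$, add this identity to the one for $1-\beta$. The left sides vanish because $f=O(t^{1-\omega})$, and the terms with $R$ cancel. We obtain
$$2\varepsilon(\beta)=\varepsilon\big(\tfrac\beta2\big)+\varepsilon\big(\tfrac{1-\beta}2\big). \tag{11}$$
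The two arguments on the right are the preimages of $\beta$ under $\tau$.

Let $U=\{\beta<1/2:\varepsilon(\beta)>0\}\setminus\{\beta_0,\dots,\beta_{m-1}\}$. Then $U\subseteq\Omega$, so $U$ contains none of $\beta_0,\dots,\beta_m$. In particular, $U\subset(\omega,1/2)$, and every preimage of a point of $U$ at which $\varepsilon$ is positive belongs to $U$. Summing (11) over $U$ gives $2\sum_U\varepsilon\le\sum_U\varepsilon$. Thus $U=\emptyset$.

For $i\in I$ we have $l_i\le\omega$, so $s_i\ge(1-\omega)/2$. If equality held, then $\varepsilon_i>0$, and $s_i=\beta_k$ for some $k<m$. Then $\beta_{k+1}=\omega=\beta_0$, so the sequence would be periodic and could not escape. □

**Lemma 3.3** *The sequence does not escape.*

*Proof* Suppose that it does. We will rescale the Puiseux coefficients of $(x,f)$ so as to violate (9).

*Step 1: the rescaling.* There is a function $\gamma$ on $[0,1]$ such that
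$$\gamma=0\ \text{ on }[0,\tfrac12)\setminus\Omega,\qquad \gamma(1-\beta)=1-\gamma(\beta),\qquad \gamma(2\beta)=2\gamma(\beta)\ \text{ for }\beta\in\Omega\cup\{\tfrac12\}. \tag{12}$$
Indeed, the first two conditions express $\gamma$ through its values on $\Omega$, and they give $\gamma(\frac12)=\frac12$ and $\gamma(1)=1$. The equations $\gamma(\beta)=\gamma(2\beta)/2$, $\beta\in\Omega$, then ask for a fixed point of a contraction in the maximum norm.

By (12), $|\beta-\gamma(\beta)|$ is unchanged by $\beta\mapsto1-\beta$, and it doubles from $\beta_k$ to $\beta_{k+1}$. Since $\gamma(\beta_m)=0$,
$$|\omega-\gamma(\omega)|=2^{-m}\beta_m\ne0. \tag{13}$$

Extend $\gamma$ by zero, and fix $\sigma>0$. Let $\Gamma$ multiply the coefficient of $t^\beta$ in any arc by $\sigma^{\gamma(\beta)}$. This changes finitely many terms, so $\Gamma$ maps arcs to arcs. It fixes constants, commutes with constant linear maps, and preserves exponents and signs. Also $\Gamma x-b=O(t^\omega)$; in the local case this holds because $\gamma=0$ on $[0,\omega)$.

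*Step 2: a trial point.* For a constant $\lambda>0$, put
$$\hat x=\Gamma x+\lambda t^\omega(x^\circ-b),\qquad \hat w=\Gamma w,\qquad \hat f=\Gamma f .$$
In the growth case, $\hat x=\Gamma x$. In the local case, $\hat x$ is the sum of $b+\lambda t^\omega(x^\circ-b)\in Z$ and a term $O(t^\omega)$ independent of $\lambda$. By Lemma 2.2, we can therefore fix $\lambda$ so large that
$$\hat x_i\ge t^\omega\quad(i\in I),\qquad F_k(\hat x)\ge t^\omega\quad(k\in K). \tag{14}$$
We have $w_j=0$ for $j\in I$, and $\hat x_j=\Gamma x_j$ for $j\notin I$. Hence $\hat x\ge0$, $\hat w\ge0$ and $\hat w^\top\hat x=0$. Moreover, $p_j(\hat x)=\Gamma p_j$.

*Step 3: correction by the resolvent.* Put $\mu=t^{1-2\omega}$, and solve
$$g=\hat f+\mu(\hat x-y)\in T_E(y).$$
The resolvent is nonexpansive and fixes $b$, so $(y,g)$ is admissible. Let $u=y-\hat x$ and
$$\Delta=G(\hat x)-\hat w-\hat f=G(\hat x)-\Gamma(G(x)).$$
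Since $\hat f+\Delta\in T_E(\hat x)$, monotonicity gives $\langle g-\hat f-\Delta,u\rangle\ge0$. Thus
$$\mu\|u\|^2\le|\langle\Delta,u\rangle| . \tag{15}$$

*Step 4: $\langle\Delta,u\rangle=o(t)$.* The term with $R$ in (8) drops out of $\Delta$, and we get
$$\langle\Delta,u\rangle=2\sum_{j\in E_0}\langle\xi_j,P_ju\rangle-\sum_{j\in E}\eta_ju_j+2\lambda t^\omega\sum_{i\in I}(x_i^\circ-b_i)\langle\Gamma p_i,P_iu\rangle,$$
where
$$\xi_j=(\Gamma x_j)(\Gamma p_j)-\Gamma(x_jp_j),\qquad \eta_j=\|\Gamma p_j\|^2-\Gamma(\|p_j\|^2).$$
Since $P_ju=p_j(y)-\Gamma p_j$, Lemma 3.1 gives $x_j\|P_ju\|^2=O(t)$.

In the first sum, $\xi_j=O(x_j\|p_j\|)$. So the $j$th term is $o(t)$ if $x_j\|p_j\|^2=o(t)$. Otherwise $j$ is tight, $\|p_j\|\asymp t^\beta$ and $x_j\asymp t^{1-2\beta}$. By (12),
$$\gamma(1-2\beta)+\gamma(\beta)=\gamma(1-\beta).$$
Hence the leading terms of $\xi_j$ cancel, $\xi_j=o(x_j\|p_j\|)$, and the term is again $o(t)$.

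In the second sum, $\eta_j=O(\|p_j\|^2)$. For $j\in I$, the term is $o(t)$ by Lemma 3.2 and $u=O(t^\omega)$. For $j\notin I$, we have $|u_j|\le y_j+\Gamma x_j$. So $u_j\|p_j\|^2=O(t)$ by (10), and this is $o(t)$ unless $j$ is tight. If $j$ is tight and $\|p_j\|\asymp t^\beta$, then $\gamma(2\beta)=2\gamma(\beta)$ gives $\eta_j=o(\|p_j\|^2)$.

In the third sum, $P_iu=O(t^{(1-\omega)/2})$ because $t^\omega=O(x_i)$, and $\Gamma p_i=o(t^{(1-\omega)/2})$ by Lemma 3.2. So these terms are $o(t)$ as well.

*Step 5: the contradiction.* By (15), $u=o(t^\omega)$ and $g-\hat f=o(t^{1-\omega})$. By (14), $F_K(y)\ge0$. Thus (9) applies to $(y,g)$ and gives
$$\sigma^{\gamma(\omega)}\|\Pi x^{[\omega]}\|\le C\big(\sigma^{1-\gamma(\omega)}\|f^{[1-\omega]}\|\big)^{\omega/(1-\omega)} .$$
This holds for every $\sigma>0$ with the same $C$, and $\Pi x^{[\omega]}\ne0$. The two powers of $\sigma$ must therefore agree, which means $\gamma(\omega)=\omega$. This contradicts (13). □

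**Proposition 3.3** *The set $\operatorname{Orb}(\omega)$ has at most $|E|-\dim V$ elements. Its minimum is $\omega$ in the local case, and its maximum is $\omega$ in the growth case.*

*Proof* Let $\ell$ be a linear form on $\mathbb R^E$ that vanishes on $V$. Consider the exponents of the nonzero arcs $\ell(y-x^\circ)$ with $y$ admissible. Let $\nu(\ell)$ be their infimum in the local case, and their supremum in the growth case.

Forms with distinct finite values of $\nu$ are linearly independent, since the dominant one cannot be cancelled by the others. So the set $N$ of finite values of $\nu$ has at most $|E|-\dim V$ elements. We have $\ell(y-x^\circ)=O(t^\omega)$ and $\Pi x^{[\omega]}\ne0$. Hence $\omega=\min N$ in the local case, and $\omega=\max N$ in the growth case. It suffices to show that $\operatorname{Orb}(\omega)\subseteq N$.

By Lemma 3.3, the set
$$\{\omega\}\cup\{\beta_k,\ 1-2\beta_k:\ \beta_k\in\Omega\}$$
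is invariant under $\varphi$, so it contains the orbit. Let $\beta=\beta_k\in\Omega$, and let $j$ be a tight index with $\|p_j\|\asymp t^\beta$. Some admissible $y$ has $y_j\asymp t^{1-2\beta}$. By (10), every admissible $y'$ satisfies
$$p_j(y')=O(t^\beta),\qquad y'_j=O(t^{1-2\beta}).$$
So some row of $P_j$ is a form with $\nu=\beta$. If $j\notin I$, the $j$th coordinate is a form with $\nu=1-2\beta$. If $j\in I$, we are in the local case, and $t^\omega=O(x_j)$ gives $1-2\beta\le\omega$. But $1-2\beta\ge\beta_{k+1}\ge\omega$. Hence $1-2\beta=\omega\in N$. □

### 3.4 Classification

Propositions 3.1 and 3.3, together with $\operatorname{Orb}(1/2)=\{1/2\}$, give the two main results.

**Theorem 3.1** *Let $n\ge1$, $\theta\in(0,1]$ and $\omega=\theta/(1+\theta)$. The following statements are equivalent.*

(a) *$\theta$ is the error bound exponent at some solution of some co-semidefinite QCP in $n$ variables.*

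(b) *$\theta$ is the error bound exponent of some co-semidefinite QCP in $n$ variables with a unique solution.*

(c) *$\operatorname{Orb}(\omega)$ has at most $n$ elements, and $\omega$ is the smallest of them.*

*Moreover, if (a) holds with solution set $Z$ and $\theta<1$, then $\operatorname{Orb}(\omega)$ has at most $n-\dim Z$ elements.*

**Theorem 3.2** *Let $n\ge1$, $\kappa>0$ and $\omega=\kappa/(1+\kappa)$. Then $\kappa$ is the growth exponent of some co-semidefinite Q-pair in $n$ variables if and only if $\operatorname{Orb}(\omega)$ has at most $n$ elements and $\omega$ is the largest of them.*

Only finitely many exponents occur in each dimension (see the table in Sect. 4). By compactness, the least of the numbers $\theta(x^*)$, $x^*\in Z$, is the best exponent that is valid on all bounded sets. So Theorem 3.1 classifies that exponent too.

**Example 3.1** The orbit
$$\tfrac3{17}\mapsto\tfrac{11}{17}\mapsto\tfrac6{17}\mapsto\tfrac5{17}\mapsto\tfrac7{17}\mapsto\tfrac3{17}$$
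gives, by (6),
$$F(x)=\big(2x_1x_2-x_5^2,\ \ x_3-x_1^2,\ \ 2x_3x_4-x_2,\ \ 2x_4x_5-x_3^2,\ \ 2x_5x_1-x_4^2\big).$$
The error bound exponent at the unique solution $0$ is $3/14$, and the growth exponent is $11/6$. No co-semidefinite problem in fewer variables has either exponent. The first value can be seen directly: at $x=(t^3,2t^{11},t^6,t^5,t^7/2)$ we have $F(x)=\frac{15}4t^{14}e_1$.

## 4 Gaps

Let $\Theta$ be the set of error bound exponents of co-semidefinite QCPs in all dimensions. Let $d(\cdot)$ denote the distance to the nearest integer. The orbit of $\omega\le1/2$ is finite exactly when $\omega$ is rational, and its points in $(0,1/2]$ are the nonzero numbers $d(2^j\omega)$. Thus, by Theorem 3.1, $\omega/(1-\omega)\in\Theta$ if and only if $\omega\in(0,1/2]$ is rational and
$$d(2^j\omega)\notin(0,\omega)\qquad\text{for all } j\ge0. \tag{16}$$
For non-dyadic $\omega$, this is a reformulation of the condition that $1-\omega$ belong to the set of kneading invariants of unimodal maps [12]. The cascade in the next corollary is known in that setting [10–12], and we include a short verification.

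Put
$$Q_k=2^{2^k},\qquad M_k=\prod_{j<k}(Q_j-1),\qquad \omega_\infty=\frac12\prod_{j\ge0}\Big(1-\frac1{Q_j}\Big),\qquad \theta_\infty=\frac{\omega_\infty}{1-\omega_\infty}=0.21225\ldots$$
Here $(1-\omega_\infty)/2$ is the Thue–Morse constant, which is transcendental (see [11]).

**Corollary 4.1** *The elements of $\Theta$ larger than $\theta_\infty$ are exactly the numbers*
$$\frac{M_k}{Q_k-M_k}\quad\text{and}\quad\frac{M_k}{Q_k-M_k+1}\qquad(k\ge0),$$
*that is, $1,\frac12,\frac13,\frac14,\frac3{13},\frac3{14},\frac{45}{211},\frac{45}{212},\dots$. They decrease to $\theta_\infty$. The closure of $\Theta$ has Lebesgue measure zero.*

*Proof* The corresponding values of $\omega$ are
$$a_k=\frac{M_k}{Q_k},\qquad a_k'=\frac{M_k}{Q_k+1}=\frac{M_{k+1}}{Q_{k+1}-1}.$$
They satisfy $a_k>a_k'>a_{k+1}$ and tend to $\omega_\infty$. If $a'_k<\omega<a_k$, then $0<M_k-Q_k\omega<\omega$. If $a_{k+1}<\omega<a'_k$, then $0<Q_{k+1}\omega-M_{k+1}<\omega$. In both cases (16) fails.

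Conversely, we claim that for $k\ge1$,
$$d(2^j\omega)\ge\omega\qquad\text{for }0\le j<2^k\text{ and }\omega\in[\omega_\infty,a'_{k-1}].$$
This is clear for $k=1$. Assume it for $k$, let $\omega\in[\omega_\infty,a_k']$, and put $\omega'=M_k-Q_k\omega$. Then
$$\omega\le\omega'\le Q_k(a_k-\omega_\infty)\le a_k\sum_{i\ge k}\frac{Q_k}{Q_i}\le\frac{a_k}{1-1/Q_k}=a'_{k-1}.$$
So $d(2^{2^k+j}\omega)=d(2^j\omega')\ge\omega'\ge\omega$ for $j<2^k$, which proves the claim for $k+1$. Since $Q_ka_k=M_k$ and $Q_ka'_k=M_k-a'_k$, both $a_k$ and $a'_k$ satisfy (16). The case $k=0$ is immediate.

Finally, for $\epsilon>0$, the set of $\omega$ with $d(2^j\omega)\notin(0,\epsilon)$ for all $j$ is closed. It is null, because almost every orbit of the doubling map is dense. It contains every $\omega\ge\epsilon$ satisfying (16). □

**Corollary 4.2** *The growth exponents of co-semidefinite Q-pairs in all dimensions are exactly the numbers $\frac12(\frac1\theta-1)$ with $\theta\in\Theta\setminus\{1\}$. The smallest ones are $\frac12,1,\frac32,\frac53,\frac{11}6,\frac{83}{45},\dots$.*

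*Proof* Put $\omega=1-2\beta=\varphi(\beta)$ with $\beta<1/2$ rational. If $\omega$ is the maximum of its orbit, then no point $\beta'$ of that orbit is below $\beta$, since $\varphi(\beta')$ would exceed $\omega$. So $\beta$ is the minimum of its own orbit.

Conversely, let $\beta$ be the minimum of its orbit. By Corollary 4.1, either $\beta=\omega=1/3$, or $\beta\le1/4$. In the second case, $\varphi(\beta')\le\omega$ for every $\beta'\ge\beta$. So $\omega$ is the maximum of its orbit.

It remains to note that $\omega/(1-\omega)=\frac12(\frac1\theta-1)$ for $\theta=\beta/(1-\beta)$. □

These gaps make estimates improve themselves. For a co-semidefinite QCP, an error bound with any exponent above $1/2$ implies a Lipschitz error bound, and one with any exponent above $1/4$ implies one with exponent $1/3$. For a co-semidefinite Q-pair, a bound (2) with any $\kappa<3/2$ implies linear growth.

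An orbit with at most $n$ points is determined by the branches it uses and the point to which it returns, so the exponents are found by solving finitely many linear equations. The table lists those that first appear in dimension $n\le5$.

| $n$ | Error bound exponents | Growth exponents |
|---|---|---|
| 1 | $1,\ 1/2$ | $1/2,\ 1$ |
| 2 | $1/3$ | $2$ |
| 3 | $1/4,\ 1/5$ | $3/2,\ 3$ |
| 4 | $1/6,\ 1/7$ | $5/3,\ 5/2,\ 4,\ 5$ |
| 5 | $3/13,\ 3/14,\ 1/8,\ 1/9,\ 1/11$ | $11/6,\ 11/5,\ 7/3,\ 7/2,\ 6,\ 7$ |

The exponent $1/10$ needs seven variables, although $1/11$ needs only five, because $\operatorname{Orb}(1/11)$ has seven points.

**Example 4.1** The number $2/7$ lies in the gap $(1/4,1/3)$. It occurs as soon as either hypothesis is dropped.

(i) The cubic mapping $F(x)=(3x_1^2x_2,\ x_2^2-x_1^3)$ is monotone on $\mathbb R^2_+$, and $0$ is its only solution. It is weighted homogeneous, with weights $(2,3)$ and degrees $(7,6)$.

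(ii) The quadratic mapping $F(x)=(x_2x_3,\ x_2^2-x_1x_3,\ x_3-x_1^2)$ is not monotone. Any solution satisfies $x_3=x_1^2$, $x_2^2=x_1x_3$ and $x_1x_2x_3=0$, so it is $0$. The weights are $(2,3,4)$ and the degrees are $(7,6,4)$.

In both cases, the compactness argument for (7), together with (3), gives (1) with $\theta=2/7$. The arcs $(t^2,t^3)$ and $(t^2,t^3,t^4)$ have residual of order $t^7$, so this exponent is the best possible.

## 5 Conclusions

We determined, in every dimension, all error bound exponents of co-semidefinite QCPs and all growth exponents of co-semidefinite Q-pairs. They correspond to the finite orbits of one interval map that start at their minimum and at their maximum, respectively, and the length of the orbit is the least number of variables needed. The proof rests on formula (4), in which every nonlinear term couples one variable with one positive semidefinite form.

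Two questions remain open. Our argument does not give an efficient method for computing the exponents of a given problem. Also, Example 4.1 shows that monotone mappings of higher degree have further exponents, and we do not know how to describe them all.
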